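\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode,float}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Dir}{\mathcal E}

\title{\bf Geometric MCMC for Structurally Nonidentifiable Models Has Boundedly Many Slow Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric Markov chain Monte Carlo (MCMC) methods for non-identifiable ordinary differential equation (ODE) models move along a manifold of observationally equivalent parameters with a local equation solver. These manifolds can be disconnected and arbitrarily curved, and existing mixing bounds rest on geometric assumptions that identifiability analysis does not supply. We prove a mixing theorem for Gaussian priors that uses only the number $q$ and the degree $D$ of the rational identifiable combinations. All but a fraction $\delta$ of the manifolds split, up to mass $\delta$, into at most $e^B$ pieces on which a Metropolized RATTLE step has spectral gap at least $B^{-2}$. Here $B$ is polynomial in $qD/\delta$ and does not depend on the number $d$ of parameters, the coefficients of the model or the data. After $B\log(2d)$ steps from a typical point, the law of the chain is, up to error $\delta$, at most $e^B$ times its target. A number of pieces exponential in $qD$ is unavoidable. When the combinations are observed with Gaussian noise, the same bounds hold for the whole posterior at every noise level. The proof rests on a hypercontractive inequality that holds on every real algebraic manifold and contains no curvature term.
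\end{abstract}

\section{Introduction}\label{sec:intro}

Mechanistic ODE models in public health and systems biology often have far more parameters than their outputs can determine. Consider the susceptible--infectious (SI) model
\begin{equation}\label{eq:SI}
I'=\beta I(N-I)-\nu I,\qquad y=\rho I,\qquad I(0)=I_0,
\end{equation}
with known population size $N$. The output depends only on the three combinations $\beta N-\nu$, $\beta/\rho$ and $\rho I_0$. This remains true when $\beta$ and $\rho$ are assembled from hundreds of transmission and detection routes. The posterior then spreads along high-dimensional algebraic manifolds, which a sampler has to explore.

\citet{WHL} proposed two samplers for such models. Their pseudo-marginal sampler calls a global polynomial solver, and they recommend it for models with few parameters. Their geometric sampler needs only a local solver: it \emph{teleports} along the manifold with the RATTLE integrator. They establish uniform ergodicity through a Doeblin constant built from the extreme values of the posterior and proposal densities. That constant deteriorates with the dimension and with the amount of data, and it does not reflect the teleportation step. Whether local teleportation actually explores the manifold is therefore left open.

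The question is delicate because a manifold defined by a single quartic equation in $\R^d$ can have $2^d$ components. Earlier work avoids the difficulty by assumption. \citet{KK} introduced identification-aware MCMC, and their gap bound for curved manifolds uses exact conditional draws and uniform communication conditions. Constrained samplers are known to be reversible \citep{Zappa,LRS} and have been adapted to high dimension and small noise \citep{GTB,AGT}. Rapid mixing on manifolds has been proved under positive curvature \citep{MS}, or in terms of the first eigenvalue of the manifold \citep{GHS}. The dimension-free gap of \citet{HSV} concerns a fixed, sufficiently regular likelihood. In nonlinear dimension reduction, a Poincar\'e inequality on level sets is taken as a hypothesis \citep{Bigoni}. The closest general results are the logarithmic Sobolev inequalities of \citet{Ecker} and \citet{Brendle} on submanifolds, which contain a mean curvature term and concern the diffusion. Dimension-free results for polynomial maps, such as those of \citet{KZ}, describe the image law and not the fibres.

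In this paper we show that the degree of the model alone controls the obstructions to mixing. Let $q$ and $D$ be the number and the degree of the identifiable combinations, let $\delta$ be a tolerance, and put $B=C((q+1)D/\delta)^{14}$. The contributions are as follows.
(i) We prove a hypercontractive inequality on every algebraic manifold in Gaussian space (Theorem~\ref{thm:hyper}).
(ii) On every fibre, we bound the number of slow modes of the sampler in terms of its step size and an observable acceptance rate (Theorem~\ref{thm:every}).
(iii) Our main result, Theorem~\ref{thm:main}, removes the acceptance condition for all but a fraction $\delta$ of the fibres. Up to mass $\delta$, such a fibre consists of at most $e^B$ rapidly mixing pieces. It also satisfies a Poincar\'e inequality with constant $Cq\log(2D)$ modulo $e^B$ functions. Neither bound involves the number of parameters or the coefficients.
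(iv) We extend these results to the whole posterior under Gaussian noise, and we show that $e^B$ cannot be replaced by less than $(1-\delta)2^{q(D-1)}$.
Section~\ref{sec:pre} fixes notation, Section~\ref{sec:meth} contains the algorithm and the proofs, Section~\ref{sec:case} treats examples, and Section~\ref{sec:dis} discusses limitations.

\section{Preliminary}\label{sec:pre}

Let $\theta\in\R^d$ collect the unknown parameters and initial values of a rational ODE model. Structural identifiability analysis provides a rational map $\xi$ such that the likelihood depends on $\theta$ only through $c=\xi(\theta)$.

\begin{assumption}\label{ass}
The prior $\gamma$ is the standard Gaussian measure on $\R^d$. The map $\xi=(P_1,\dots,P_q)/Q$ has generic rank $q<d$, and $P_1,\dots,P_q,Q$ are real polynomials of degree at most $D$.
\end{assumption}

An affine change of variables covers every nondegenerate Gaussian prior. Priors that are polynomial images of a Gaussian, including Gaussian location--scale hierarchies, are covered by increasing $D$. We write $m=(q+1)D$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which may change from line to line.

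The \emph{fibre} $M_c$ is the set of $\theta$ with $Q(\theta)\neq0$, $\operatorname{rank}D\xi(\theta)=q$ and $\xi(\theta)=c$. For a submanifold $M$ of codimension $q$, let $N(\theta)$ be the normal space at $\theta$ and $\Pi(\theta)$ the orthogonal projection onto it.

\begin{definition}
The Gaussian area measure of an embedded submanifold $M\subset\R^d$ of codimension $q$ is
\[
\gamma_M(d\theta)=(2\pi)^{-(d-q)/2}e^{-|\theta|^2/2}\,\mathcal H^{d-q}(d\theta).
\]
We let $\lambda(M)$ be the supremum of $\gamma_{M'}(M')$ over all images $M'$ of $M$ under translations and dilations.
\end{definition}

The quantity $\lambda(M)$ is the entropy of \citet{CM}. Put $J=\det(D\xi\,D\xi^\top)^{1/2}$. By the coarea formula, the prior conditioned on $\xi=c$ is, for almost every $c$,
\[
\mu_c\propto J^{-1}\gamma_{M_c}.
\]
This is also the posterior conditioned on $\xi=c$, whatever the data. Probabilities of sets of values $c$ refer to the law of $\xi(\theta)$ under $\gamma$. If the true parameter is drawn from the prior, the probability of such a set equals its expected posterior probability.

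For $0<a<1$, the Mehler kernel is
\[
k_a(x,y)=(1-a^2)^{-d/2}\exp\Big(\frac{|y|^2}2-\frac{|y-ax|^2}{2(1-a^2)}\Big).
\]
It is symmetric, integrates to one against $\gamma$, and satisfies $\int k_a(x,z)k_b(z,y)\gamma(dz)=k_{ab}(x,y)$. The hypercontractive inequality of \citet{Nelson} states that, for $f,g\ge0$,
\begin{equation}\label{eq:nelson}
\iint k_b(x,y)f(x)g(y)\,\gamma(dx)\gamma(dy)\le\|f\|_{L^{1+b}(\gamma)}\|g\|_{L^{1+b}(\gamma)}.
\end{equation}

For a symmetric measure $S$ on pairs of points, write $\Dir_S(f)=\frac12\iint(f(x)-f(y))^2\,dS$. Let $\mathsf P$ be a kernel that is reversible for $\mu$. The chain \emph{confined} to a set $E$ rejects all moves that leave $E$. Its Dirichlet form is $\Dir_E(f)=\frac12\iint_{E\times E}(f(x)-f(y))^2\mu(dx)\mathsf P(x,dy)$. Finally, $\bar{\mathsf P}_n=n^{-1}\sum_{j=1}^n\mathsf P^j$, and $\|\sigma_+\|$ is the mass of the positive part of a signed measure $\sigma$.

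\section{Method}\label{sec:meth}

\subsection{The teleportation step}

Let $\mu=\varphi\gamma_M$ be a probability measure on $M$ with $\varphi>0$. The case of interest is $M=M_c$ and $\varphi\propto1/J$. We study one RATTLE step in which the Gaussian part of the dynamics is integrated exactly, as in \citet{GTB}. It includes the reversibility check of \citet{Zappa} and \citet{LRS}.

\begin{algorithm}[H]
\caption{Teleportation with step size $s\in(0,1]$}\label{alg}
\begin{algorithmic}[1]
\Require Current state $\theta\in M$.
\State Draw $Z\sim N(0,I_d)$ and set $v=Z-\Pi(\theta)Z$.
\State Starting from $x_0=\theta$, follow the continuous path
\[
x_\tau\in M\cap\big(\theta\cos\tau+v\sin\tau+N(\theta)\big),\qquad 0\le\tau\le s.
\]
Reject unless it reaches $\tau=s$ with all intersections transversal. Set $\theta'=x_s$.
\State Split into tangent and normal parts, at $\theta$ and at $\theta'$ respectively:
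\[
\frac{\theta'-\theta\cos s}{\sin s}=v+w,\qquad \frac{\theta-\theta'\cos s}{\sin s}=v'+w'.
\]
\State Reject unless line 2, run from $(\theta',v')$, ends at $\theta$.
\State Accept $\theta'$ with probability $1\wedge\dfrac{\varphi(\theta')e^{|w'|^2/2}}{\varphi(\theta)e^{|w|^2/2}}$.
\end{algorithmic}
\end{algorithm}

The path in line 2 is unique by the implicit function theorem. Computing it is a local problem in $q$ unknowns, which we assume is solved exactly. The vectors $v,w,v',w'$ are functions of the pair $(\theta,\theta')$. We denote the resulting kernel by $\mathsf P$.

\begin{lemma}\label{lem:flux}
Let $\theta\sim\mu$. On the event that lines 2 and 4 succeed, the law of $(\theta,\theta')$ has density
\begin{equation}\label{eq:prop}
\chi(\theta,\theta')\,(\sin s)^q\,k_{\cos s}(\theta,\theta')\,\varphi(\theta)e^{|w|^2/2}
\end{equation}
with respect to $\gamma_M\otimes\gamma_M$, where $\chi$ is symmetric and $0\le\chi\le1$. The law $F$ of accepted pairs is obtained by replacing $\varphi(\theta)e^{|w|^2/2}$ with its minimum with $\varphi(\theta')e^{|w'|^2/2}$. In particular, $F$ is symmetric and $\mathsf P$ is reversible for $\mu$.
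\end{lemma}

\begin{proof}
The velocity is recovered from $\theta'$ by $v=(I-\Pi(\theta))(\theta'-\theta\cos s)/\sin s$. As a function of $\theta'\in M$, this map has Jacobian $\chi_0/(\sin s)^{d-q}$. Here $\chi_0$ is the product of the cosines of the principal angles between the two tangent spaces. It is symmetric, and it is positive by transversality. The proposal therefore has density $(2\pi\sin^2s)^{-(d-q)/2}e^{-|v|^2/2}\chi_0$ with respect to $\mathcal H^{d-q}$ on the set of reachable points. Substituting $|v|^2=|\theta'-\theta\cos s|^2/\sin^2s-|w|^2$ gives \eqref{eq:prop}, where $\chi$ is $\chi_0$ times the indicator that each point is reachable from the other. Multiplying by the acceptance probability gives $F$.
\end{proof}

\subsection{Hypercontractivity on algebraic manifolds}

Lemma~\ref{lem:flux} compares the accepted moves with the Mehler kernel restricted to $M$. We show that this restriction is still hypercontractive. The only geometric input is the following consequence of the Gaussian Crofton formula \citep{AT}.

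\begin{lemma}\label{lem:crofton}
Under Assumption~\ref{ass}, $\lambda(M_c)\le D^q$ for every $c$.
\end{lemma}

\begin{proof}
Every translate and dilate $M$ of $M_c$ is an open subset of the regular zero set of $q$ polynomials of degree at most $D$. Let $X$ be a $d\times(q+1)$ standard Gaussian matrix. For each $u\in S^q$, the vector $Xu$ has law $\gamma$ and is independent of the restriction of $X$ to $u^\perp$. We use the Kac--Rice formula, that is, the area formula for the projection of $\{(X,u):Xu\in M\}$ onto $X$. It shows that the expected number of transversal intersections of $u\mapsto Xu$ with $M$ is
\[
|S^q|\,(2\pi)^{-q/2}\,\E|\det Y|\;\gamma_M(M),
\]
where $Y$ is a $q\times q$ standard Gaussian matrix. The factor in front of $\gamma_M(M)$ equals $2$, as the case of a linear subspace shows. By B\'ezout's theorem there are at most $2D^q$ transversal intersections.
\end{proof}

\begin{theorem}\label{thm:hyper}
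Let $M$ have codimension $q$, and suppose $\lambda(M)\le\lambda$ with $\lambda\ge1$. For $0<s\le1$, put $p=1+\sqrt{\cos s}$. Then for all $f,g\ge0$ on $M$,
\[
(\sin s)^q\iint k_{\cos s}(x,y)f(x)g(y)\,\gamma_M(dx)\gamma_M(dy)\le2^q\lambda\,\|f\|_{L^p(\gamma_M)}\|g\|_{L^p(\gamma_M)}.
\]
\end{theorem}

\begin{proof}
Put $b=\sqrt{\cos s}$ and $a=\sqrt b$. Extend functions from $M$ to $\R^d$ by
\[
Tf(x)=\int k_a(x,y)f(y)\,\gamma_M(dy).
\]
Since $\cos s=aba$, the double integral equals $\iint k_b(x,y)Tf(x)Tg(y)\gamma(dx)\gamma(dy)$. By \eqref{eq:nelson}, this is at most $\|Tf\|_{L^p(\gamma)}\|Tg\|_{L^p(\gamma)}$.

The value $T1(x)$ is $(1-b)^{-q/2}$ times the Gaussian area of $(M-ax)/\sqrt{1-b}$. Since $1-b\ge(1-b^4)/4=\sin^2s/4$, we have
\[
T1\le H:=2^q\lambda/(\sin s)^q.
\]
H\"older's inequality gives $(Tf)^p\le H^{p-1}T(f^p)$, and $\int T(f^p)\,d\gamma=\int f^p\,d\gamma_M$. As $H\ge1$ and $p\le2$, it follows that $\|Tf\|_{L^p(\gamma)}\le H^{1/2}\|f\|_{L^p(\gamma_M)}$. The same bound for $g$ completes the proof.
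\end{proof}

\subsection{Slow modes on an arbitrary fibre}

The next lemma converts an $L^1$--$L^2$ inequality into a count of small eigenvalues. It is a quantitative form of a principle of \citet{Miclo}, and the proof is a variant of the random embedding argument of \citet{LOT}.

\begin{lemma}\label{lem:spec}
Let $\mu$ have mass at most one, and let $S$ be symmetric with marginal at most $\mu$. Suppose that $K\ge1$ and
\begin{equation}\label{eq:sp}
\|f\|_2^2\le8\,\Dir_S(f)+K\|f\|_1^2\qquad\text{for all }f\in L^2(\mu).
\end{equation}
Then there is a subspace $V$ of dimension at most $64K^2$ such that
\[
\operatorname{dist}(f,V)^2\le40\log(4K)\,\Dir_S(f)\qquad\text{for all }f\in L^2(\mu).
\]
\end{lemma}

\begin{proof}
Put $g=1/(40\log(4K))$. Let $V$ be the spectral subspace of the bounded form $\Dir_S$ for the interval $[0,g]$. The distance bound follows from the spectral theorem.

Suppose that $V$ contains $k\ge64K^2$ orthonormal functions, and collect them in a map $\Phi$ with values in $\R^k$. Write $\Phi=|\Phi|u$ with $|u|=1$, and let $r(x,y)=\langle u(x),u(y)\rangle$. For $Y\sim N(0,I_k)$ and $t=2\log(4K)\ge1$, set
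\[
h=|\Phi|\exp\big(\sqrt t\,\langle Y,u\rangle-t\big).
\]
Then $\E h(x)h(y)=|\Phi(x)||\Phi(y)|e^{-t(1-r(x,y))}$. In particular $\E\|h\|_2^2=k$. The inequality $1-e^{-z}\le z$ gives $\E(h(x)-h(y))^2\le t|\Phi(x)-\Phi(y)|^2$, so $\E\,\Dir_S(h)\le tkg$.

Next, $e^{-t(1-r)}\le e^{-t/2}+2|r|$ and $\iint\langle\Phi(x),\Phi(y)\rangle^2\,d\mu\,d\mu=k$. The Cauchy--Schwarz inequality therefore gives $\E\|h\|_1^2\le ke^{-t/2}+2\sqrt k$. Averaging \eqref{eq:sp} for $h$ and dividing by $k$, we obtain $1\le\frac25+\frac14+\frac14$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:every}
Let $M$, $\lambda$ and $s$ be as in Theorem~\ref{thm:hyper}, and let $\mu=\varphi\gamma_M$. Let $\mathcal C$ be a symmetric Borel set of pairs on which $|w|^2+|w'|^2\le4q$, and write $F(\mathcal C)=1-\varepsilon$. Fix $\delta\in(0,\frac12)$ and $r_0$ with $\mu(|\theta|>r_0)\le\delta$. Put
\[
K=\delta^{-1}(44^q\lambda)^{11/s^2},\qquad \ell=Cs^{-2}\log\frac{2^q\lambda}{s\delta}.
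\]
There is a set $G$ with $\mu(G)\ge1-2\varepsilon-8\delta$ for which the following statements hold. Here $S$ is the restriction of $F$ to $\mathcal C\cap G^2$.
\begin{enumerate}
\item[(i)] Inequality \eqref{eq:sp}, and hence the conclusion of Lemma~\ref{lem:spec}, holds in $L^2(G,\mu)$.
\item[(ii)] Up to a set of measure $\delta$, $G$ is a disjoint union of at most $2K$ sets on which the confined chain has spectral gap at least $(\delta/(C\log K))^2$.
\item[(iii)] For $n\ge C\delta^{-1}s^{-2}\log(\ell+d/s+r_0^2)$, the unconfined chain satisfies
\[
\int\big\|(\bar{\mathsf P}_n(\theta,\cdot)-e^{\ell}\mu)_+\big\|\,\mu(d\theta)\le C(\varepsilon+\delta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Norms are taken with respect to $\mu$. We have $2-p\ge s^2/5$, so $\alpha:=2/p-1$ lies in $[s^2/10,1]$. Let
\[
G_0=\{\theta:\varphi(\theta)\ge\delta/\lambda,\ |\theta|\le r_0\}.
\]
Since $\gamma_M(M)\le\lambda$, we have $\mu(G_0)\ge1-2\delta$. By Lemma~\ref{lem:flux} and the bound $x\wedge y\le\sqrt{xy}$, the density of $F$ on $\mathcal C$ is at most
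\begin{equation}\label{eq:dom}
e^q(\sin s)^qk_{\cos s}(\theta,\theta')\sqrt{\varphi(\theta)\varphi(\theta')}.
\end{equation}
Let $f,g\ge0$ be supported in $G_0$. Then $\|f\sqrt\varphi\|_{L^p(\gamma_M)}\le(\lambda/\delta)^{\alpha/2}\|f\|_p$, and Theorem~\ref{thm:hyper} gives
\begin{equation}\label{eq:bil}
\iint_{\mathcal C}f(\theta)g(\theta')\,dF\le(2e)^q\lambda\,(\lambda/\delta)^\alpha\|f\|_p\|g\|_p.
\end{equation}

\emph{Construction of $G$.} Let $\mathsf S_0(\theta,E)$ be the probability that a step from $\theta$ is accepted, lands in $E$, and forms a pair in $\mathcal C$. Define
\[
G_{j+1}=\{\theta\in G_j:\mathsf S_0(\theta,G_j)\ge\tfrac14\},\qquad G=\bigcap_jG_j.
\]
Then $a(\theta):=\mathsf S_0(\theta,G)\ge\frac14$ on $G$, and we set $a=0$ elsewhere. Among the pairs in $\mathcal C$, those outside $G_0^2$ have $F$-mass at most $4\delta$. Those in $G_j^2\setminus G_{j+1}^2$ have mass at most $\frac12\mu(G_j\setminus G_{j+1})$, by symmetry. Those in $G^2$ have mass at most $\mu(G)$. Hence $1-\varepsilon\le4\delta+\frac12(1-\mu(G))+\mu(G)$, which is the asserted bound on $\mu(G)$.

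\emph{Part (i).} For $f\in L^2(G,\mu)$, we have $\|f\|_p\le\|f\|_1^\alpha\|f\|_2^{1-\alpha}$. Since $8(2e)^q\le44^q$, inequality \eqref{eq:bil} yields
\[
\iint|f(\theta)f(\theta')|\,dS\le\tfrac18\big(K\|f\|_1^2\big)^\alpha\big(\|f\|_2^2\big)^{1-\alpha}\le\tfrac18\big(K\|f\|_1^2+\|f\|_2^2\big).
\]
Together with $\Dir_S(f)=\int af^2d\mu-\iint f(\theta)f(\theta')\,dS$ and $a\ge\frac14$, this proves \eqref{eq:sp}.

\emph{Part (ii).} We use recursive cutting, as in \citet{KVV}. Put $\phi=\delta/(32\log_2(4K))$. Call a set \emph{large} if its measure exceeds $1/(2K)$. Call $E'\subset E$ a \emph{sparse cut} of $E$ if $0<\mu(E')\le\mu(E)/2$ and $S(E'\times(E\setminus E'))<\phi\mu(E')$.

From a large set, repeatedly remove a sparse cut of the remainder whose measure is at least half the supremum possible. Stop if the remainder is not large or has no sparse cut. If the process never stops, the removed measures tend to zero. The limiting remainder then has no sparse cut, since such a cut would also be sparse in all late remainders. Apply this procedure to $G$, and then to every large set that is removed.

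A removed set has at most half the measure of its parent, so each point is removed at most $\log_2(4K)$ times. The final pieces $E$ therefore satisfy
\[
\sum_ES(E\times(G\setminus E))\le2\phi\log_2(4K)=\delta/16.
\]
If $E$ is not large, then \eqref{eq:sp} with $f=1_E$ gives $S(E\times(G\setminus E))\ge\mu(E)/16$. Such pieces thus have total measure at most $\delta$. There are at most $2K$ large pieces, and each has conductance at least $\phi$. Cheeger's inequality \citep{LS} bounds their gaps below by $\phi^2/8$.

\emph{Part (iii).} Call a step \emph{marked} if it is accepted and its pair lies in $\mathcal C\cap G^2$. Let $\mathsf S$ be the sub-kernel of marked steps, and put $\mathsf R=\mathsf P-\mathsf S$. By \eqref{eq:dom}, the position after the first marked step has, from any start, $\mu$-density at most
\[
e^{\ell_0}:=4e^q(\lambda/\delta)(\sin s)^{-d}e^{r_0^2/2}.
\]

We show that each further marked step lowers this bound. Let $\sigma$ be a sub-probability measure on $G$ with density at most $e^{L}$. Then $\sigma\le4e^La\mu$. Since $a\mu=\mu\mathsf S=\mu-\mu\mathsf R$, telescoping shows that $\sum_{k\ge0}\sigma\mathsf R^k$ has density $f\le4e^L$. The integral $\int af\,d\mu$ is the mass of the trajectories that make another marked step, so $\|f1_G\|_1\le4$. Hence $\|f1_G\|_p\le4e^{L/p'}$, where $p'=p/(p-1)\le3$.

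The position after the next marked step has density $\mathsf Sf$. By \eqref{eq:bil} and duality, $\|\mathsf Sf\|_{p'}\le4\Lambda e^{L/p'}$, with $\Lambda=(2e)^q\lambda^2/\delta$. Put $t=2-p\ge s^2/5$ and $L'=(1-t/2)L$. Since $p'-1=1/(1-t)$,
\[
\int_{\{\mathsf Sf>e^{L'}\}}\mathsf Sf\,d\mu\le(4\Lambda)^3e^{L-L'/(1-t)}\le(4\Lambda)^3e^{-tL/2}.
\]
Discard this mass and repeat, starting from $L=\ell_0$ and stopping once $L\le\ell$. The successive values of $L$ above $\ell$ differ by at least $t\ell/2$. The total discarded mass is thus at most $(5/t)(4\Lambda)^3e^{-t\ell/2}$, which is at most $\delta$ when the constant in $\ell$ is large. The number of marked steps used is at most a fixed $j_*\le Cs^{-2}\log\ell_0$.

Let $\tau_*$ be the time of the last of these marked steps. From any start, the law of $\theta_{\tau_*}$ on $\{\tau_*<\infty\}$ is at most $e^\ell\mu$ plus a measure of mass $\delta$. The same holds for the law of $\theta_{\tau_*+k}$, for every $k\ge0$. If $n'$ is uniform on $\{1,\dots,n\}$, then the law of $\theta_{n'}$ on $\{n'\ge\tau_*\}$ is at most the average of these laws over $0\le k<n$.

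In the stationary chain, a step is unmarked with probability at most $\varepsilon'=5\varepsilon+16\delta$. Markov's inequality gives $\tau_*\le2j_*$ with probability at least $1-2\varepsilon'$. For $n\ge2j_*/\delta$, the event $n'<\tau_*$ therefore has probability at most $2\varepsilon'+\delta$. This proves (iii).
\end{proof}

Theorem~\ref{thm:every} applies to every fibre, with $\lambda=D^q$. One may take $\mathcal C=\{|w|^2+|w'|^2\le4q\}$, and then $1-\varepsilon$ is a stationary acceptance rate that the algorithm can record. It remains to find a step size, independent of $d$ and of the coefficients, for which $\varepsilon$ is small.

\subsection{The step size on typical fibres}

Let $X=(\theta,Z)$ be standard Gaussian in $\R^{2d}$, and let
\[
X_\tau=(\theta_\tau,\dot\theta_\tau)=(\theta\cos\tau+Z\sin\tau,\ Z\cos\tau-\theta\sin\tau).
\]
The next lemma adapts the relative anticoncentration argument of \citet{Kane}. Tensors carry the Hilbert--Schmidt norm.

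\begin{lemma}\label{lem:stable}
Let $f$ be a polynomial of degree at most $m$ on $\R^{2d}$ with values in a Euclidean space. Let $\delta\in(0,\frac12)$ and $L=Cm^4/\delta$. With probability at least $1-\delta$,
\[
|f(X_\tau+h)-f(X)|\le L(|\tau|+|h|)\,|f(X)|\qquad\text{whenever }|\tau|,|h|\le1/L.
\]
\end{lemma}

\begin{proof}
Let $u$ be a real trigonometric polynomial of degree at most $2m$. Write $u(\tau)=e^{-2im\tau}U(e^{i\tau})$, where $\deg U\le4m$. For uniform $\tau_0$, the point $e^{i\tau_0}$ is at distance at least $\eta/(Cm)$ from all roots of $U$ with probability at least $1-\eta$. On this event, factoring $U$ gives
\begin{equation}\label{eq:trig}
|u'(\tau_0)|\le\frac{Cm^2}\eta|u(\tau_0)|,\qquad |u(\tau)|\le2|u(\tau_0)|\ \text{ for }|\tau-\tau_0|\le\frac\eta{Cm^2}.
\end{equation}
The law of $X$ is rotation invariant. Hence \eqref{eq:trig} holds at $\tau_0=0$ with probability at least $1-\eta$ when $u(\tau)=g(X_\tau)$ and $g$ is a scalar polynomial of degree at most $2m$.

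Write $\mathcal Lg(X)=\frac d{d\tau}g(X_\tau)|_{\tau=0}$. For vector-valued $g$, apply the first bound to $\langle Y,g\rangle$, with $Y$ an independent Gaussian vector. If $|\mathcal Lg|>R|g|$, then $|\langle Y,\mathcal Lg\rangle|>R|\langle Y,g\rangle|$ with conditional probability at least $\frac12$. Thus
\[
\Pr(|\mathcal Lg|>R|g|)\le Cm^2/R.
\]
Rotating $X$ towards an independent copy $X'$ gives the same bound for $\partial_{X'}g$. By the Paley--Zygmund inequality, $|\partial_{X'}g|\ge|\nabla g|/2$ with conditional probability at least $3/16$. Therefore $\Pr(|\nabla g|>R|g|)\le Cm^2/R$ as well.

Take $R=Cm^3/\delta$, and apply these two bounds to $g=\nabla^kf$ for $0\le k\le m$. With probability at least $1-\delta/2$,
\[
W:=\sum_{k=0}^mR^{-2k}\big(|\nabla^{k+1}f|^2+|\mathcal L\nabla^kf|^2\big)\le2(m+1)R^2|f|^2\quad\text{at }X.
\]
By \eqref{eq:trig}, with probability at least $1-\delta/2$ we also have $W(X_\tau)\le2W(X)$ for all $|\tau|\le1/L$. For $|h|\le1/R$, Taylor expansion in $h$ bounds both $|\nabla f(X_\tau+h)|$ and $|\partial_\tau f(X_\tau+h)|$ by $e\sqrt{W(X_\tau)}$. This is at most $L|f(X)|$, and integration gives the claim.
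\end{proof}

For $0<\tau\le s$, let $w_\tau,v'_\tau,w'_\tau$ be the vectors of Algorithm~\ref{alg} for the pair $(\theta,x_\tau)$ and step size $\tau$. Call $(\theta,v)$ \emph{$\delta$-tame} if, for every such $\tau$, lines 2 and 4 succeed with step size $\tau$ and
\[
|w_\tau|,\quad|w'_\tau|,\quad|\dot x_\tau+v'_\tau|,\quad\Big|\log\frac{J(x_\tau)}{J(\theta)}\Big|\quad\text{are all at most }\delta.
\]

\begin{lemma}\label{lem:tame}
Under Assumption~\ref{ass}, let $\theta\sim\gamma$ and run Algorithm~\ref{alg} on $M_{\xi(\theta)}$. If $\delta\in(0,\frac12)$ and $s\le\delta^3/(Cm^5)$, then $(\theta,v)$ is $\delta$-tame with probability at least $1-4\delta$.
\end{lemma}

\begin{proof}
The $q$-vector $\omega=Q^{q+1}\nabla\xi_1\wedge\dots\wedge\nabla\xi_q$ is a polynomial of degree at most $m-q$. Indeed, its coordinates are determinants with columns $(Q,P)$ and $\partial_i(Q,P)$. We have $J=|\omega|/|Q|^{q+1}$. The contraction $T_\omega y=\iota_y\omega$ has operator norm at most $|\omega|$, and $\Pi=T_\omega^*T_\omega/|\omega|^2$.

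Apply Lemma~\ref{lem:stable} to $\omega(\theta)$, $Q(\theta)^{q+1}$ and $\iota_Z\omega(\theta)$. Write $\Pi_0=\Pi(\theta)$, $z=\Pi_0Z$ and $A=\sqrt{q/\delta}$. With probability at least $1-4\delta$, the three conclusions hold and $|z|\le A$. We work on this event.

Put $r=8As$ and $\kappa=L(s+r)$. By the choice of $s$, the product $\kappa A$ is an arbitrarily small constant multiple of $\delta$. For $0\le\tau\le s$ and $|h|\le r$, the point $x=\theta_\tau+h$ is regular for $\xi$. The formulas for $J$ and $\Pi$ give
\begin{equation}\label{eq:flat}
\frac{J(x)}{J(\theta)}=1+O(\kappa),\qquad\|\Pi(x)-\Pi_0\|=O(\kappa),\qquad\Pi(x)\dot\theta_\tau=z+O(\kappa A).
\end{equation}

Split $h=h_T+h_N$ into tangent and normal parts at $\theta$. The level sets of $(\tau,h)\mapsto\xi(\theta_\tau+h)$ satisfy $\Pi(x)(\dot\theta_\tau d\tau+dh)=0$. By \eqref{eq:flat}, this reads
\begin{equation}\label{eq:slope}
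dh_N=(-z+O(\kappa A))\,d\tau+O(\kappa)\,dh_T.
\end{equation}
Use \eqref{eq:slope} to lift the segments issuing from the origin in the convex set $\{0\le\tau\le s,\ |h_T|\le r/2\}$. Along each lift, $|h_N|\le2As+O(\kappa)r\le r/2$, so the lift is complete. We obtain a smooth graph $h_N=\Gamma(\tau,h_T)$ inside the level set of $\xi(\theta)$, with $\Gamma(0,0)=0$. Its derivatives are given by \eqref{eq:slope}.

The affine space in line 2 is $\theta_\tau+N(\theta)$. The forward path is therefore $x_\tau=\theta_\tau+h_\tau$, where
\[
h_\tau=\Gamma(\tau,0)=-\tau z+O(\kappa A\tau),\qquad\dot h_\tau=-z+O(\kappa A).
\]
All intersections are transversal by \eqref{eq:flat}. The identity $\theta-x_\tau\cos\tau=-\dot\theta_\tau\sin\tau-h_\tau\cos\tau$ gives
\begin{gather*}
w_\tau=z+h_\tau/\sin\tau,\qquad w'_\tau=-\Pi(x_\tau)(\dot\theta_\tau+h_\tau\cot\tau),\\
\dot x_\tau+v'_\tau=(I-\Pi(x_\tau))(\dot h_\tau-h_\tau\cot\tau).
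\end{gather*}
Each of these is $O(\kappa A)$. With \eqref{eq:flat}, this proves the four required bounds.

It remains to verify line 4. At time $\sigma\in[0,\tau]$, the affine space of the reverse path from $x_\tau$ is
\[
\theta_{\tau-\sigma}+\frac{\sin(\tau-\sigma)}{\sin\tau}h_\tau+N(x_\tau).
\]
The space $N(x_\tau)$ is the graph of a linear map $H$ from $N(\theta)$ to its orthogonal complement, with $\|H\|=O(\kappa)$. The affine space thus meets the graph of $\Gamma$ at the solutions of
\[
h_T=H\Big(\Gamma(\tau-\sigma,h_T)-\frac{\sin(\tau-\sigma)}{\sin\tau}h_\tau\Big).
\]
The right side is a contraction of the ball $|h_T|\le r/2$. Its unique fixed point is continuous in $\sigma$, and the intersection is transversal by \eqref{eq:flat}. The fixed point is $h_T=0$ both at $\sigma=0$ and at $\sigma=\tau$, where it represents $x_\tau$ and $\theta$ respectively. The reverse path therefore ends at $\theta$.
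\end{proof}

\subsection{The mixing theorem}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $\delta\in(0,\frac12)$. There are absolute constants $C_0,C_1$ such that the following holds with
\[
s=\frac1{C_0}\Big(\frac\delta m\Big)^6,\qquad B=C_1\Big(\frac m\delta\Big)^{14}.
\]
For all $c$ outside a set of probability at most $\delta$, Algorithm~\ref{alg} with target $\mu_c$ has these properties.
\begin{enumerate}
\item[(i)] Its stationary acceptance rate is at least $1-\delta$.
\item[(ii)] Up to a set of $\mu_c$-measure $\delta$, the fibre is a disjoint union of at most $e^B$ sets on which the confined chain has spectral gap at least $B^{-2}$.
\item[(iii)] There are a set $G$ with $\mu_c(G)\ge1-\delta$ and a subspace $V\subset L^2(G,\mu_c)$ of dimension at most $e^B$ such that, for all $f\in L^2(\mu_c)$,
\[
\inf_{g\in V}\int_G(f-g)^2d\mu_c\le B\,\Dir_G(f).
\]
If $f$ is also smooth, with intrinsic gradient $\nabla_{\!M}f$, then
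\begin{equation}\label{eq:poinc}
\inf_{g\in V}\int_G(f-g)^2d\mu_c\le Cq\log(2D)\int_{M_c}|\nabla_{\!M}f|^2d\mu_c.
\end{equation}
\item[(iv)] For every $n\ge B\log(2d)$, the unconfined chain satisfies
\[
\int\big\|(\bar{\mathsf P}_n(\theta,\cdot)-e^B\mu_c)_+\big\|\,\mu_c(d\theta)\le\delta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eta=\delta/C$ with $C$ large, and $\delta_0=\delta\eta/12$. For large $C_0$, Lemma~\ref{lem:tame} applies with $\delta_0$ in place of $\delta$. On each fibre, let $\mathcal C$ consist of the pairs in which one point is reached from the other by a $\delta_0$-tame velocity. This set is symmetric, and $|w|^2+|w'|^2\le4q$ on it.

A tame proposal is accepted with probability at least $e^{-\delta_0-\delta_0^2/2}\ge1-2\delta_0$. Hence $\varepsilon(c)=1-F(\mathcal C)$ has mean at most $6\delta_0$. Take $r_0^2=2d/(\delta\eta)$. By Markov's inequality, outside a set of $c$ of probability at most $\delta$,
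\[
\varepsilon(c)\le\eta\qquad\text{and}\qquad\mu_c(|\theta|>r_0)\le\eta.
\]
Fix such a $c$. Statement (i) follows at once. Apply Theorem~\ref{thm:every} with $\eta$ in place of $\delta$, and with $\lambda=D^q$ from Lemma~\ref{lem:crofton}. We have
\[
\log K+\ell\le C(m/\delta)^{13},\qquad s^2\log(4K)\le Cq\log(2D).
\]
The lower bound on $n$ in that theorem is at most $C(m/\delta)^{14}\log(2d)$. This proves (ii) and (iv). Since $\Dir_S\le\Dir_G$, it also proves the first inequality in (iii).

For \eqref{eq:poinc}, it suffices to show that $\Dir_S(f)\le12s^2\int|\nabla_{\!M}f|^2d\mu_c$. We use a constrained version of the rotation argument of \citet{Pisier}. With $\theta\sim\mu_c$, the symmetry of $F$ gives
\[
\Dir_S(f)\le\E\big[1_{\rm tame}(f(x_s)-f(\theta))^2\big]\le s\int_0^s\E\big[1_{\rm tame}\langle\nabla_{\!M}f(x_\tau),\dot x_\tau\rangle^2\big]d\tau.
\]
On the tame event, the squared inner product is at most $2\langle\nabla_{\!M}f(x_\tau),v'_\tau\rangle^2+2|\nabla_{\!M}f(x_\tau)|^2$. Now use \eqref{eq:prop} with step size $\tau$. On the tame event, the law of $(\theta,x_\tau)$ is at most $3$ times the law obtained by drawing $x_\tau\sim\mu_c$ and proposing $\theta$ from it. Under the latter law, $v'_\tau$ is a standard Gaussian tangent vector given $x_\tau$. Each expectation under the integral is therefore at most $12\int|\nabla_{\!M}f|^2d\mu_c$.
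\end{proof}

By (iii), the chain confined to $G$ has at most $e^B$ modes with relaxation time above $B$. Statement (iv) says that the chain forgets all but $B$ nats about its starting point, up to error $\delta$. As in \citet{KLV}, a bounded number of representative starting points then suffices. To see this, draw $k$ independent starting points from $\mu_c$ and pool the laws $\bar{\mathsf P}_n$. Truncating each density at $e^B$ and computing a variance bounds the expected total variation distance from $\mu_c$ by $\delta+(e^B/k)^{1/2}$.

Inequality \eqref{eq:poinc} is an unconditional substitute for the level-set Poincar\'e inequality assumed in nonlinear dimension reduction. A function with small derivatives along the fibre is close on $G$ to a combination of $e^B$ basis functions that depend only on the model.

Because the bounds do not involve the coefficients, the lifting of \citet{AGT} carries them over to noisy observations.

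\begin{corollary}\label{cor:noise}
Let $\theta\sim\gamma$ and $y=\xi(\theta)+\Sigma^{1/2}\zeta$, where $\zeta\sim N(0,I_q)$ is independent of $\theta$ and $\Sigma$ is any positive definite matrix. Here $\xi$ is rational of degree at most $D$, with no condition on its rank. Run Algorithm~\ref{alg} on $\{(\theta,\zeta):\xi(\theta)+\Sigma^{1/2}\zeta=y\}$. With probability at least $1-\delta$ over $y$, statements (i)--(iv) of Theorem~\ref{thm:main} hold for the posterior of $\theta$, with $D+1$ and $d+q$ in place of $D$ and $d$. In \eqref{eq:poinc},
\[
|\nabla_{\!M}f|^2=\nabla f^\top\big(I+D\xi^\top\Sigma^{-1}D\xi\big)^{-1}\nabla f.
\]
\end{corollary}

\begin{proof}
The map $(\theta,\zeta)\mapsto(P+Q\Sigma^{1/2}\zeta)/Q$ has rank $q$ and degree at most $D+1$. Its fibre over $y$ is a graph over $\theta$, and the conditional law on this graph is the posterior. The induced metric is $I+D\xi^\top\Sigma^{-1}D\xi$.
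\end{proof}

This is the metric of Riemannian Langevin dynamics \citep{GC}. The corollary is uniform in the noise level and in the conditioning of the Fisher information, so it also covers practical non-identifiability of the combinations.

\section{Case Studies}\label{sec:case}

The examples in this section are analytical. The first illustrates the regime covered by Theorem~\ref{thm:main}. The others show that its main qualifications are necessary.

\subsection{SI model with many routes}

In \eqref{eq:SI}, let $\beta=\sum_{j=1}^ka_jb_j$ be a sum of contact rates times transmission probabilities. Let $\rho=\sum_{j=1}^kt_ju_j$ be a sum of testing rates times sensitivities. There are $d=4k+2$ parameters, and
\[
\xi=\big(\rho(\beta N-\nu),\ \beta,\ \rho^2I_0\big)/\rho.
\]
Thus $q=3$ and $D=5$ for every $k$. If positivity is enforced by writing each parameter as the square of a Gaussian variable, then $D=10$. The step size, the number of slow modes and the gaps in Theorem~\ref{thm:main} are independent of $k$, of $N$, and of the prior means and scales. Only the time in statement (iv) grows, like $\log k$.

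\subsection{Disconnected and flat fibres}

Take $D\ge2$ and $\xi_j=\prod_{i=1}^D\theta_{ji}$ for $1\le j\le q$, with distinct parameters $\theta_{ji}$. When all $c_j\ne0$, the sign patterns divide $M_c$ into $2^{q(D-1)}$ open and closed sets of equal mass. The algorithm moves along continuous paths in $M_c$, so it never changes the sign pattern. The indicators of these sets have zero Dirichlet form and zero gradient. Hence $e^B$ cannot be replaced by a number below $(1-\delta)2^{q(D-1)}$ in any of statements (ii)--(iv). In particular, complete mixing is false in general.

The exceptional set of fibres is also needed. For $\xi=\sum_{i=1}^d(\theta_i^2-1)^2$ and $0<c<1$, the fibre avoids the coordinate hyperplanes. It therefore splits into $2^d$ separated sets of equal mass, although $q=1$ and $D=4$.

Finally, for $\xi=\theta_1$ the remaining coordinates follow a Gaussian autoregression with coefficient $\cos s$. Their inner product with their initial values has mean $(d-1)\cos^ns$ after $n$ steps and fluctuations of order $\sqrt d$. The logarithm in statement (iv) therefore cannot be removed.

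\section{Discussion}\label{sec:dis}

A local geometric sampler can fail on a non-identifiable manifold, but on a typical manifold the failure is limited. After a small set is removed, the number of slow modes is bounded in terms of the number and the degree of the identifiable combinations. All other modes relax in polynomial time. Neither adding parameters nor sharpening the observations changes these bounds. Global moves are needed only to balance the weights of boundedly many pieces.

Several limitations remain. The exponents have not been optimized, and the bounds are informative only when $d$ is large compared with $qD/\delta$. The logarithm of the worst-case number of slow modes lies between a multiple of $q(D-1)$ and a polynomial in $qD/\delta$, and we do not know its exact order. The pieces in Theorem~\ref{thm:main} are shown to exist but are not computed. We count steps of the chain and do not bound the cost of the local solver.

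Theorem~\ref{thm:main} also requires a Gaussian prior or a polynomial image of one. It does not cover the uniform priors in the experiments of \citet{WHL}. For those priors, Theorem~\ref{thm:every} applies in Gaussian coordinates once $\lambda(M)$ has been bounded. Finally, outside the setting of Corollary~\ref{cor:noise}, our results concern motion along the fibres and not the transition move between them.

\end{document}
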